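\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\E}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title[Limits of partial regularity]{Limits of partial regularity for the
minimum time function: analytic systems in dimension three and Carnot groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each system of real-analytic H\"ormander vector fields in $\R^3$, we study
the largest Hausdorff dimension, over all closed targets, of the set where the
minimum time function is not locally Lipschitz. Unless this set is always
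empty, the largest dimension is $1$, $2$, or $1+1/k$ with $k$ even. All these
values occur, and those above $1$ are read off a local normal form. In
arbitrary dimension, we give a bracket condition which is necessary and
sufficient for the minimum time function of a Carnot group to be
differentiable almost everywhere for every closed target. Imposed on the
tangent algebras, the condition is also sufficient for smooth H\"ormander
systems on open sets of regular points.
\end{abstract}

\maketitle

\section{Introduction}

Consider smooth vector fields $f_1,\dots,f_m$ on $\R^n$ which satisfy
H\"ormander's bracket generating condition, and the control system
\begin{equation}\label{eq:sys}
\gamma'(t)=\sum_{i=1}^m u_i(t)f_i(\gamma(t)),\qquad |u(t)|\le1 .
\end{equation}
Given a nonempty closed target $K\subset\R^n$, let $T_K(x)$ be the infimum of
the times in which $x$ can be steered to $K$. The \emph{Lipschitz singular
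support} $S_K$ consists of the points of $\R^n\setminus K$ having no
neighborhood on which $T_K$ is Lipschitz. Lipschitz continuity,
differentiability and Hausdorff dimension always refer to the Euclidean metric.

For real-analytic fields, Albano, Basco and Cannarsa \cite{ABC} proved that
$S_K$ is empty if $n=2$ and has measure zero if $n=3$. In both cases $T_K$ is
therefore differentiable a.e.\ outside $K$. They asked for a better Hausdorff
estimate of $S_K$, and for what happens when $n>3$.

We first settle the Hausdorff estimate for $n=3$, system by system
(Theorem~\ref{t:dim}). For real-analytic fields, either $S_K$ is empty for all
$K$, or
\[
\max_K\ \dim_H S_K\in\{1\}\cup\Big\{\frac32,\frac54,\frac76,\dots\Big\}\cup\{2\}.
\]
In particular, either $\dim_HS_K\le3/2$ for every target, or some $S_K$
contains a piece of surface. The value depends on the metric and not only on
the distribution. For instance, let
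\[
f_1=e^{\kappa y}(\partial_x+y^k\partial_z),\qquad f_2=\partial_y,\qquad k\ge2 .
\]
The maximum is $2$ if $\kappa=0$. If $\kappa\ne0$, it is $1+1/k$ for even $k$,
whereas $S_K$ is always empty for odd $k$.

We then determine how far a.e.\ differentiability extends to higher dimension.
For a stratified Lie algebra $\g=\g_1\oplus\dots\oplus\g_s$ and $e\in\g_1$, set
$V_e=\Span\{\ad_e^i a: i\ge0,\ a\in\g_1\}$, and consider the condition
\begin{equation}\tag{D}\label{D}
V_e+[V_e,V_e]=\g\qquad\text{for every }e\in\g_1\setminus\{0\}.
\end{equation}
If the tangent algebras of a smooth system satisfy \eqref{D} on an open set of
regular points, then every $T_K$ is differentiable a.e.\ in that set, outside
$K$ (Theorem~\ref{t:diff}). Conversely, in \emph{every} Carnot group violating
\eqref{D}, we construct a compact target such that, at all points of a set of
positive measure, $T_K$ is not even H\"older continuous with any exponent
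larger than $2/3$ (Theorem~\ref{t:nondiff}). So no weaker assumption on the
tangent algebra suffices. We do not study the measure of $S_K$ when \eqref{D}
holds and $n>3$.

Earlier results on the size of $S_K$ in dimension $n>3$ mostly restrict the
target. Smooth targets are treated in \cite{ACS1,ACS2}, and targets with an
interior sphere property in \cite{N}. For a point target, $T_K$ is smooth on
an open dense subset of any compact ball centered there
\cite[Chapter 11]{ABB}. For analytic rank two distributions in dimension
three, the singular curves issuing from one point cover a set of dimension at
most one \cite{BFPR}. Thus dimensions above one come from the interaction of
many points of the target. Conditions on the system which make the distance
locally Lipschitz are given in \cite{AL}; see \cite{BR,BoR} for Carnot groups.
Condition \eqref{D} allows non-Lipschitz distances, such as that of the Engel
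group.

Some of our tools are known. The minimality of a single abnormal segment goes
back to \cite{M,LS} (see \cite{X} for a recent criterion), and
Lemma~\ref{l:lower} adapts the estimates of Liu and Sussmann to competitors
joining different segments. The use of the index of the second variation comes
from \cite{AS,AL}, and it is applied to rescaled systems in \cite{RR}. In those
works an index condition excludes large multipliers. Here large multipliers are
present, and we show that they stay in a pointed cone.

Section~\ref{s:2} collects preliminary facts. Section~\ref{s:3} analyzes the
trajectories which carry $S_K$ in dimension three, and Section~\ref{s:4}
computes the dimension. Section~\ref{s:5} is devoted to differentiability, and
Section~\ref{s:6} to examples.

\section{Preliminaries}\label{s:2}

Let $d$ be the Carnot--Carath\'eodory distance, that is, the infimum of the
lengths $\int|u|$ of the trajectories joining two points. It is continuous,
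its small closed balls are compact, and $T_K=d(\cdot,K)$. It depends only on
the Hamiltonian $\sum_i(p\cdot f_i(x))^2$. We often write $T$ for $T_K$. The
letters $c,C$ denote positive constants which may change from line to line.

Fix $q\notin K$ and $\tau>0$ such that the closed $d$-ball of center $q$ and
radius $2\tau$ is compact and misses $K$. An \emph{optimal arc} is a solution
$\gamma:[0,\tau]\to\R^n$ of \eqref{eq:sys} with
$T(\gamma(t))=T(\gamma(0))+t$. Each point within distance $\tau/2$ of $q$ is
the endpoint $\gamma(\tau)$ of an optimal arc. These arcs form a set
$\mathcal G$ which is compact for uniform convergence.

For $\gamma\in\mathcal G$ and $t\in[0,\tau]$, let $\Phi$ be the flow of the
control of $\gamma$ from time $t$ to time $\tau$. The maps $\Phi$ and
$\Phi^{-1}$ are defined on balls of uniform radius around $\gamma(t)$ and
$\gamma(\tau)$, with uniform $C^2$ bounds. Since $T\circ\Phi\le T+\tau-t$, for
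small $h$ we have
\begin{equation}\label{eq:transport}
T(\gamma(\tau)+h)-T(\gamma(\tau))\le
T\big(\Phi^{-1}(\gamma(\tau)+h)\big)-T(\gamma(t)).
\end{equation}

\begin{lemma}\label{l:prop}
If $q\in S_K$, then some optimal arc ending at $q$ is contained in $S_K$.
\end{lemma}

\begin{proof}
Suppose that each optimal arc ending at $q$ passes through a point near which
$T$ is Lipschitz. By compactness of $\mathcal G$ and \eqref{eq:transport},
there are $C,r>0$ such that $T(x+h)\le T(x)+C|h|$ for all $x$ near $q$ and
$|h|\le r$. Hence $q\notin S_K$.
\end{proof}

We need the following result of Agrachev and Lee \cite[Corollary 6.2]{AL}: if
the fields and their first brackets span $\R^n$ everywhere, with no assumption
of constant rank, then $d^2$ is locally Lipschitz. Near a point $q\notin K$,
the function $T_K$ is the minimum of $T_K(y)+d(y,\cdot)$ over $y$ in a small
sphere around $q$. Hence the result localizes as follows:
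\begin{equation}\label{eq:Z}
S_K\subset Z:=\{q:\ \text{the vectors }f_i(q),\ [f_i,f_j](q)
\text{ do not span }\R^n\}.
\end{equation}

Let $D^j(x)$ be the span at $x$ of the brackets of length at most $j$. A point
is \emph{regular} if all $\dim D^j$ are constant near it. Near such a point
$x_0$, we may replace the fields by an orthonormal frame of $D^1$. The
\emph{tangent algebra} is the stratified algebra
$\bigoplus_jD^j(x_0)/D^{j-1}(x_0)$. We recall the following facts
\cite{Be,J}, \cite[Chapter 10]{ABB}. In privileged coordinates at $x_0$, with
dilations $\delta_\rho$, the fields $\rho\,(\delta_{1/\rho})_*f_i$ converge in
$C^\infty_{\rm loc}$, as $\rho\to0$, to a left-invariant orthonormal frame of
the Carnot group of the tangent algebra. Their distances
\[
d_\rho(y,z)=\rho^{-1}d(\delta_\rho y,\delta_\rho z)
\]
converge locally uniformly to the distance of the group, and the $d_\rho$-balls
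of a fixed radius around $0$ stay in a compact set.

\section{Singular time-optimal trajectories in dimension three}\label{s:3}

In this section and the next, $n=3$ and the fields are real-analytic. Then $Z$
is an analytic set. It has dimension at most two, since otherwise $D^1$ would
be involutive on an open set.

\begin{definition}\label{d:chart}
An \emph{adapted chart} is a box with analytic coordinates $(x,y,z)$, centered
at a point of $Z$, in which $Z=\{y=0\}$ and the Hamiltonian is that of the
system
\begin{equation}\label{eq:nf}
x'=a\,u_1,\qquad y'=u_2,\qquad z'=y^k\alpha\,u_1+y^l\beta\,u_3 .
\end{equation}
Here $a,\alpha,\beta$ are analytic functions without zeros, $a(x,0,z)=1$, and
$k,l\in\{1,2,\dots,\infty\}$ are not both infinite (we set $y^\infty=0$).
Moreover, the function $\kappa(x,z)=\partial_ya(x,0,z)$ is required to vanish
either identically or nowhere.

The chart is \emph{active} in the following two cases.
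\begin{itemize}
\item[(a)] $k,l\ge2$ and $\kappa\equiv0$. Its \emph{exponent} is then $2$.
\item[(b)] $k$ is finite and even, $k\le l$, and $\kappa\neq0$. Its
\emph{exponent} is then $1+1/k$.
\end{itemize}
\end{definition}

When $k,l\ge2$, the segments $\{y=0,\ z=\text{const}\}$ are abnormal curves.
They are also normal if $\kappa\equiv0$, and strictly abnormal if
$\kappa\ne0$. Changing the signs of $y$ and $z$, we always assume that
$\kappa\ge0$ and $\alpha>0$.

\begin{lemma}\label{l:chart}
There is a set $Z_0\subset Z$ with $\dim_HZ_0\le1$ such that each point of
$Z\setminus Z_0$ either is the center of an adapted chart or belongs to no
$S_K$.
\end{lemma}

\begin{proof}
Outside countably many analytic curves and points, $Z$ is locally an analytic
surface $\Sigma$ \cite{L}. We work in countably many small connected pieces of
$\Sigma$. We repeatedly discard the zeros of nonzero analytic functions on
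these pieces, which form sets of dimension at most one.

By H\"ormander's condition the fields are not all tangent to $\Sigma$ on an
open piece, so we may assume that one of them is transversal. Solve
$\sum_i(f_iy)^2=1$ with $y=0$ on $\Sigma$, by the method of characteristics.
After multiplying $(f_1,\dots,f_m)$ by an analytic orthogonal matrix, we have
$f_1y=1$ and $f_iy=0$ for $i\ge2$. Extend coordinates $(x,z)$ of $\Sigma$ so
that they are constant along $f_1$. The Hamiltonian becomes $p_y^2+g$, where
$g$ is a nonnegative quadratic form in $(p_x,p_z)$. On $\Sigma\subset Z$, the
rank of $g$ is at most one.

If $g$ vanishes identically on $\Sigma$, then all trajectories contained in
$\Sigma$ are constant. By Lemma~\ref{l:prop} and \eqref{eq:Z}, no $S_K$ meets
$\Sigma$. Otherwise, we discard the zeros of $g$. Then $g|_\Sigma$ is the
square of a nonvanishing vector field on $\Sigma$, and we choose $(x,z)$ so
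that this field is $\partial_x$. Completing the square gives
\[
g=(ap_x+\varphi p_z)^2+b\,p_z^2,\qquad b\ge0,
\]
with $a=1$ and $\varphi=b=0$ on $\Sigma$. The functions $\varphi$ and $b$ are
not both identically zero, since $z$ is not a first integral. Factoring out
powers of $y$ and discarding the zeros of the leading coefficients, we get
$\varphi=y^k\alpha$ and $b=y^{2l}\beta^2$. Finally, we discard the zeros of
$\kappa$ unless $\kappa\equiv0$.
\end{proof}

The next two lemmas bound the distance between points of $Z$ from above and
from below.

\begin{lemma}\label{l:upper}
Consider an adapted chart with $k,l\ge2$ and $\kappa>0$. Let $I=[x_0,x_1]$,
with $x_0<x_1$, and $J$ be compact intervals such that $I\times\{0\}\times J$
lies in the chart.
\begin{itemize}
\item[(i)] If the chart is active, there are $c,h_0>0$ such that, for $z\in J$
and $0\le h\le h_0$,
\[
d\big((x_0,0,z),(x_1,0,z+h)\big)\le|I|-c\,h^{1/k}.
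\]
\item[(ii)] If it is not active, then $d((x_0,0,z),(x_1,0,z))<|I|$ for
$z\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta\in C_c^\infty(]x_0,x_1[)$ and let $r>0$ be small. Consider the
trajectory from $(x_0,0,z)$, parametrized by $x$, with $y=r\eta(x)$ and
$u_3=vu_1$, where $v=O(r)$. Its length is
\begin{equation}\label{eq:len}
\int_I\sqrt{\frac{1+v^2}{a^2}+r^2\eta'^2}\,dx
=|I|-r\int_I\kappa(x,z)\eta\,dx+O(r^2).
\end{equation}
If $v=0$ and $k<\infty$, the total increment of the third coordinate is
\begin{equation}\label{eq:incr}
r^k\int_I\alpha(x,0,z)\eta^k\,dx+O(r^{k+1}).
\end{equation}
For (i), take $v=0$ and a nonzero $\eta\ge0$, and choose $r$ so that
\eqref{eq:incr} equals $h$.

For (ii), suppose first that $k>l$. Take a nonzero $\eta\ge0$ and
$v=-y^{k-l}\alpha/\beta$. Then the third coordinate is constant, and
\eqref{eq:len} is less than $|I|$. In the remaining case $k\ge3$ is odd. Choose
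$\eta_1,\eta_2\ge0$ with disjoint supports such that
\[
\int\alpha\eta_1^k=\int\alpha\eta_2^k>0,\qquad
\int\kappa\eta_2<\int\kappa\eta_1 .
\]
Since $k>1$, this is achieved by concentrating $\eta_2$ near a point. Take
$v=0$ and $\eta=\eta_1-s\eta_2$. The integral in \eqref{eq:incr} changes sign
at $s=1$. So the increment vanishes for some $s=s(r)$ tending to $1$ as
$r\to0$, and \eqref{eq:len} is again less than $|I|$.
\end{proof}

\begin{lemma}\label{l:lower}
For an active chart there are $L_0,c,M>0$ with the following property. Let a
trajectory of length $L\le L_0$ join $(x_0,0,z_0)$, where
$|x_0|,|z_0|\le L_0$, to $(x_1,0,z_1)$. Set $\Delta=L-(x_1-x_0)$ and
$h=z_1-z_0$. Then
\[
\begin{array}{lll}
\text{in case {\rm(a):}}&\Delta\ge0\ \text{ if }h\ge0,&
\Delta\ge c|h|^{2/3}\ \text{ if }h\le0;\\[2pt]
\text{in case {\rm(b):}}&\Delta\ge-Mh^{1/k}\ \text{ if }h\ge0,&
\Delta\ge c|h|^{1/(k+1)}\ \text{ if }h\le0.
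\end{array}
\]
\end{lemma}

\begin{proof}
For small $L_0$ the trajectory stays in a fixed compact part of the chart.
Parametrize it so that $|u|=1$, and set
\[
\E=\int_0^L(1-u_1)\,dt,\qquad Y=\max|y| .
\]
We have $u_2^2+u_3^2\le2(1-u_1)$. Hence $Y^2\le2L\E$ and
$\int|u_3|\le\sqrt{2L\E}$. Also, $\Delta=\int(1-au_1)$.

\emph{Case} (a). Since $|a-1|\le Cy^2$, we get $\Delta\ge\E-CL^2\E\ge\E/2$ for
small $L_0$. Since $l\ge2$, the term $y^l\beta u_3$ contributes $O(\E^{3/2})$
to $h$. So does $y^k\alpha u_1$ if $k\ge3$. If $k=2$, then
$y^2\alpha u_1\ge-CY^2(1-u_1)$, so this term contributes at least $-C\E^2$.
Thus $h\ge-C\E^{3/2}\ge-C\Delta^{3/2}$.

\emph{Case} (b). If $Y=0$, then $h=0$ and $\Delta=\E\ge0$. Let $Y>0$ and set
$P=\int y^k\,dt>0$. Since $|a-1|\le C|y|$,
\begin{equation}\label{eq:delta}
\Delta\ge\E-C\int|y|\,dt .
\end{equation}
Because $l\ge k$ and $|u_3|\le\sqrt{2(1-u_1)}$, Young's inequality gives
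$\alpha u_1+y^{l-k}\beta u_3\ge c_1-C_1(1-u_1)$ for suitable $c_1,C_1>0$. As
$k$ is even, it follows that
\begin{equation}\label{eq:h}
h\ge c_1P-C_1Y^k\E .
\end{equation}
If $c_1P\ge2C_1Y^k\E$, then $h\ge c_1P/2>0$. By H\"older's inequality
$\int|y|\le Ch^{1/k}$, and \eqref{eq:delta} gives the claim.

Suppose instead that $c_1P<2C_1Y^k\E$. By the Cauchy--Schwarz inequality, $|y|$
needs a time at least $Y^2/(8\E)$ to go from $Y/2$ to $Y$. Hence
$P\ge cY^{k+2}/\E$, and so $Y\le C\E$. For small $L_0$, \eqref{eq:delta} now
gives $\Delta\ge\E/2\ge0$. By \eqref{eq:h},
$-h\le C\E^{k+1}\le C\Delta^{k+1}$.
\end{proof}

\section{Dimension of the Lipschitz singular support}\label{s:4}

\begin{proposition}\label{p:upper}
Let $K$ be a nonempty closed set. If an adapted chart is not active, $S_K$
does not meet it. If it is active, the part of $S_K$ in the chart has
dimension at most the exponent.
\end{proposition}

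\begin{proof}
If $k=1$ or $l=1$, apply \eqref{eq:Z} to the system \eqref{eq:nf}. In case
(a), use $S_K\subset Z$. It remains to treat $k,l\ge2$ and $\kappa>0$.

By Lemma~\ref{l:prop}, each point of $S_K$ ends an optimal arc contained in
$Z$. In the chart, such an arc is a segment parallel to the $x$-axis on which
$T$ has slope $\pm1$. So the point lies in $\R\times\{0\}\times\CC$, where
$\CC$ is one of the countably many sets
\[
\CC=\{z\in J:\ T(x_1,0,z)-T(x_0,0,z)=\pm|I|\},
\]
and $I=[x_0,x_1]$ and $J$ have rational endpoints. The change
$(x,z)\mapsto(-x,-z)$ preserves our normalizations, so we only consider the
sign $+$.

If the chart is not active, $\CC$ is empty by Lemma~\ref{l:upper}(ii).
Otherwise set $\psi(z)=T(x_0,0,z)$. For $z<z'$ in $\CC$ with $z'-z\le h_0$,
Lemma~\ref{l:upper}(i) gives
\[
\psi(z')+|I|=T(x_1,0,z')\le\psi(z)+|I|-c(z'-z)^{1/k}.
\]
Thus $|z-z'|\le C|\psi(z)-\psi(z')|^k$. Locally, $\CC$ is then the image of a
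subset of $\R$ under a H\"older map of exponent $k$. Hence
$\dim_H\CC\le1/k$ and $\dim_H(\R\times\CC)\le1+1/k$.
\end{proof}

\begin{proposition}\label{p:lower}
For each active chart there is a compact target $K$ such that $\dim_HS_K$ is
at least the exponent. In case {\rm(a)}, $S_K$ contains a nonempty relatively
open subset of $\{y=0\}$.
\end{proposition}

\begin{proof}
Let $L_0,c,M$ be given by Lemma~\ref{l:lower}, and let $\varepsilon>0$ be
small. We construct a compact set $\CC\subset[0,\varepsilon]$ and a continuous
function $\psi:\CC\to[-L_0/8,0]$ such that, for all $z<z'$ in $\CC$,
\begin{equation}\label{eq:psi}
\begin{array}{ll}
0\le\psi(z)-\psi(z')\le c(z'-z)^{2/3}&\text{in case (a)},\\[2pt]
M(z'-z)^{1/k}\le\psi(z)-\psi(z')\le c(z'-z)^{1/(k+1)}&\text{in case (b)}.
\end{array}
\end{equation}

In case (a), let $(q_i)_{i\ge1}$ enumerate the rationals of $[0,\varepsilon[$,
and take
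\[
\CC=[0,\varepsilon],\qquad \psi(z)=-c\sum_i2^{-i}(z-q_i)_+^{2/3}.
\]
This function is Lipschitz on no interval.

In case (b), let $\CC$ be the symmetric Cantor set whose $j$-th generation,
$j\ge0$, consists of $2^j$ intervals of length
$\lambda_j=\varepsilon\,2^{-kj}(j+1)^{-2k}$. Its dimension is $1/k$. Give the
weight $M\lambda_j^{1/k}$ to the middle gap of each interval of generation
$j$, and let $-\psi(z)$ be the total weight of the gaps to the left of $z$.
Given $z<z'$ in $\CC$, let $j$ be the last generation in which they lie in the
same interval. Then $\lambda_j/2\le z'-z\le\lambda_j$, and
\[
M\lambda_j^{1/k}\le\psi(z)-\psi(z')\le
M\sum_{i\ge j}2^{i-j}\lambda_i^{1/k}\le2M(j+1)\lambda_j^{1/k}.
\]
If $\varepsilon$ is small, the last term is at most
$c(\lambda_j/2)^{1/(k+1)}$ for all $j$. This proves \eqref{eq:psi}. Since
$\CC$ has no isolated points, $\psi$ is Lipschitz near no point of $\CC$.

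In both cases, take $K=\{(-\psi(z),0,z):z\in\CC\}$. We claim that
\begin{equation}\label{eq:T}
T_K(x,0,z)=x+\psi(z)\qquad\text{for }z\in\CC,\quad L_0/4\le x\le L_0/2 .
\end{equation}
The segment parallel to the $x$-axis gives the inequality $\le$. Conversely,
take a trajectory of length $L\le L_0$ from $(-\psi(z_0),0,z_0)\in K$ to
$(x,0,z)$. Then $L=x+\psi(z_0)+\Delta$. Lemma~\ref{l:lower} and
\eqref{eq:psi} give $\Delta\ge\psi(z)-\psi(z_0)$, whatever the sign of
$z-z_0$. This proves \eqref{eq:T}. Therefore $S_K$ contains
$[L_0/4,L_0/2]\times\{0\}\times\CC$.
\end{proof}

\begin{theorem}\label{t:dim}
Let $f_1,\dots,f_m$ be real-analytic H\"ormander vector fields on $\R^3$.
\begin{itemize}
\item[(i)] If there is an active chart, let $\theta$ be the largest exponent
of an active chart. Then $\dim_HS_K\le\theta$ for every nonempty closed $K$,
with equality for some compact $K$. If $\theta=2$, then some $S_K$ contains a
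piece of analytic surface.
\item[(ii)] If there is no active chart, every $S_K$ is empty or has dimension
one.
\end{itemize}
\end{theorem}

\begin{proof}
Every nonempty subset of $\{2,\frac32,\frac54,\dots\}$ has a largest element,
so $\theta$ is well defined. By \eqref{eq:Z} and Lemma~\ref{l:chart}, $S_K$ is
covered by $Z_0$ and countably many adapted charts. The upper bounds follow
from Proposition~\ref{p:upper}. The lower bounds follow from
Proposition~\ref{p:lower} in (i), and from Lemma~\ref{l:prop} in (ii).
\end{proof}

\section{Differentiability of the minimum time function}\label{s:5}

From now on $n$ is arbitrary and the fields are only assumed to be smooth. For
a unit vector $w$ and $0<\eta\le1$, consider the truncated cone
\[
\Gamma(w,\eta)=\{th:\ 0\le t\le\eta,\ |h|=1,\ |h-w|\le\eta\}.
\]

\subsection{Sufficiency of condition (D)}

Let $G$ be a Carnot group with Lie algebra $\g$, let $e\in\g_1$ be a unit
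vector, and set $A=\ad_e$. Let $E:L^2([0,1],\g_1)\to G$ be the end-point map
from the identity. We regard $e$ also as a constant control.

\begin{lemma}\label{l:rank}
Assume that $V_e+[V_e,V_e]=\g$. Let $\xi$ be a covector at $\exp e$ such that
$\xi\cdot dE(e)=0$ and the form $\xi\cdot d^2E(e)$ has finite rank. Then
$\xi=0$.
\end{lemma}

\begin{proof}
Since $\xi\cdot dE(e)=0$, the form does not depend on the chart. We use the
chart $x\mapsto\log(x\exp(-e))$, so that $\xi\in\g^*$. Write the trajectory of
$e+v$ as $g(t)\exp(te)$. Then $g'=gX$, where $X(t)=e^{tA}v(t)$. Hence
\[
\log g(1)=\int_0^1X\,dt+\frac12\iint_{t_1<t_2}[X(t_1),X(t_2)]\,dt_1dt_2
+O(\|v\|^3).
\]
The first term shows that $\xi$ annihilates $V_e$. Define a matrix $R$ with
polynomial entries, and an operator $\V$, by
\[
\langle R(t_1,t_2)a,b\rangle=\xi([e^{t_1A}a,e^{t_2A}b]),\qquad
\V v(t)=\int_0^tR(s,t)v(s)\,ds .
\]
By assumption, $\V+\V^*$ has finite rank. By antisymmetry of the bracket,
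$\V-\V^*$ is the operator with kernel $R$ on the whole square, which also has
finite rank. So $\V$ has finite rank.

Suppose that $R\not\equiv0$. Then each interval $I\subset\,]0,1[$ supports a
function $v$ such that $\V v$ is zero to the left of $I$ and a nonzero
polynomial to the right of $I$. Intervals with disjoint closures give linearly
independent images, a contradiction. Thus $R\equiv0$, that is, $\xi$
annihilates $[V_e,V_e]$.
\end{proof}

\begin{lemma}\label{l:cone}
Let $x_0$ be a regular point whose tangent algebra satisfies \eqref{D}, and
let $e\in\g_1$ be a unit vector. There are $w,\eta,C$ such that, in privileged
coordinates at $x_0$,
\[
d_\rho(y,z+h)\le d_\rho(y,z)+C|h|
\]
whenever $\rho$, $|y|$ and $|z-\exp e|$ are less than $\eta$ and
$h\in\Gamma(w,\eta)$.
\end{lemma}

\begin{proof}
Set $\phi_{\rho,y}=\frac12d_\rho(y,\cdot)^2$. Recall that $p$ is a proximal
subgradient of $\phi$ at $z$ if, for some $\sigma$ and all $z'$ near $z$,
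\[
\phi(z')\ge\phi(z)+p\cdot(z'-z)-\sigma|z'-z|^2 .
\]
Let $\Xi$ be the set of all limits of $p_i/|p_i|$, where $p_i$ is a proximal
subgradient of $\phi_{\rho_i,y_i}$ at $z_i$, and
\[
\rho_i\to0,\qquad y_i\to0,\qquad z_i\to\exp e,\qquad |p_i|\to\infty .
\]
It is a compact, possibly empty, set of unit covectors.

Take $\xi\in\Xi$ and a corresponding sequence. Let $E_i$ be the end-point map
from $y_i$ of the rescaled system. Let $u_i$ be a control of least $L^2$ norm
with $E_i(u_i)=z_i$, so that $\|u_i\|\to1$. Any weak limit of $(u_i)$ steers
the identity of $G$ to $\exp e$, and therefore has mean $e$. It follows that
$u_i\to e$ strongly. Hence $dE_i(u_i)\to dE(e)$ and
$d^2E_i(u_i)\to d^2E(e)$.

For a suitable $\sigma_i$, the control $u_i$ is a local minimizer of
\[
u\mapsto\tfrac12\|u\|^2-p_i\cdot E_i(u)+\sigma_i|E_i(u)-z_i|^2 .
\]
Thus $p_i\cdot dE_i(u_i)=\langle u_i,\cdot\rangle$, and
$p_i\cdot d^2E_i(u_i)(v,v)\le\|v\|^2$ for $v\in\ker dE_i(u_i)$. This kernel has
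codimension at most $n$. Dividing by $|p_i|$ and passing to the limit, we find
that $\xi\cdot dE(e)=0$, and that $\xi\cdot d^2E(e)$ is positive definite on no
subspace of dimension $n+1$. Consequently, this form is nonpositive on a
subspace of finite codimension.

We claim that $0$ is not in the convex hull of $\Xi$. Otherwise, for some
$\xi\in\Xi$, the covector $-\xi$ is a positive combination of finitely many
elements of $\Xi$. Then $\xi\cdot d^2E(e)$ vanishes on a subspace of finite
codimension, so it has finite rank. This contradicts Lemma~\ref{l:rank}.

By separation, there are $w$ and $\eta_1>0$ such that $\xi\cdot h<0$ for all
$\xi\in\Xi$ and all unit vectors $h$ with $|h-w|\le\eta_1$. By the definition
of $\Xi$, there is $C$ such that $p\cdot h\le C$ for these $h$ and for all
proximal subgradients $p$ of $\phi_{\rho,y}$ at $z$, provided that $(\rho,y,z)$
is close to $(0,0,\exp e)$. The mean value inequality for proximal
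subgradients \cite[Chapter 3, Section 2]{CLSW} gives
$\phi_{\rho,y}(z+th)\le\phi_{\rho,y}(z)+Ct$ for small $t\ge0$. Since $d_\rho$
is close to $1$ at these points, the lemma follows.
\end{proof}

\begin{lemma}\label{l:step}
Let $T$ be continuous on $\R^n$, let $\Omega$ be open, and let $C,\eta>0$.
Assume that for each $x\in\Omega$ there is a unit vector $w(x)$ such that
\begin{equation}\label{eq:cone}
T(x+h)\le T(x)+C|h|\qquad\text{for all }h\in\Gamma(w(x),\eta).
\end{equation}
Then $T$ is differentiable a.e.\ in $\Omega$.
\end{lemma}

\begin{proof}
We may assume that $\Omega$ is a ball of diameter less than $\eta/2$. It is
covered by finitely many relatively closed sets $F$, on each of which the
inequality in \eqref{eq:cone} holds with a fixed cone $\Gamma(w,\eta/2)$. Fix
one of them, and let $\Gamma$ be the corresponding untruncated convex cone.
The function $\phi(x)=T(x)-2C\,w\cdot x$ satisfies $\phi(x)\le\phi(a)$ whenever
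$a\in F$ and $x\in\Omega\cap(a+\Gamma)$. Hence
\[
\tilde\phi(x)=\inf\Big(\{\phi(a):a\in F,\ x\in a+\Gamma\}
\cup\{\sup_\Omega\phi\}\Big)
\]
is bounded, nonincreasing along $\Gamma$, and equal to $\phi$ on $F$. After a
linear change of variables, it is monotone in each variable. Such functions
are differentiable a.e.\ \cite{CC}.

Let $x\in F$ be a density point of $F$ at which $\tilde\phi$ is
differentiable. Then $|T(a)-T(x)|\le C'|a-x|$ for $a\in F$ near $x$. Let
$r=|x'-x|$ be small. By density, there are $a_-,a_+\in F$ within distance $r$
of $x'$ such that $x'-a_-\in\Gamma$ and $a_+-x'\in\Gamma(w(x'),\eta)$.
Therefore
\[
T(a_+)-Cr\le T(x')\le T(a_-)+Cr,
\]
and $|T(x')-T(x)|\le(C+2C')r$. Stepanov's theorem completes the proof.
\end{proof}

\begin{theorem}\label{t:diff}
Let $f_1,\dots,f_m$ be smooth H\"ormander vector fields on $\R^n$. Let $\Omega$
be an open set of regular points whose tangent algebras satisfy \eqref{D}.
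Then, for every nonempty closed $K$, the function $T_K$ is differentiable
a.e.\ in $\Omega\setminus K$.
\end{theorem}

\begin{proof}
Fix $q\in\Omega\setminus K$. Take $\tau$ so small that the arcs of $\mathcal G$
lie in an open subset of $\Omega$ carrying an orthonormal frame. Let
$\gamma\in\mathcal G$. Its control $u$ has norm one a.e., so we may choose a
Lebesgue point $t_0\in\,]0,\tau[$ at which $e=u(t_0)$ is a unit vector. In
privileged coordinates at $\gamma(t_0)$, we have
$\delta_{1/\rho}\gamma(t_0+\rho)\to\exp e$ as $\rho\to0$.

Fix a small $\rho$. For all $\tilde\gamma\in\mathcal G$ close to $\gamma$,
Lemma~\ref{l:cone} applies to $y=\delta_{1/\rho}\tilde\gamma(t_0)$ and
$z=\delta_{1/\rho}\tilde\gamma(t_0+\rho)$. Moreover,
\[
T\le T(\tilde\gamma(t_0))+d(\tilde\gamma(t_0),\cdot),
\]
with equality at $\tilde\gamma(t_0+\rho)$. So \eqref{eq:cone} holds at
$\tilde\gamma(t_0+\rho)$, with constants independent of $\tilde\gamma$. By
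\eqref{eq:transport} and the $C^2$ bounds on the flows, it also holds at
$\tilde\gamma(\tau)$, with another axis and other uniform constants. Since
$\mathcal G$ is compact, Lemma~\ref{l:step} applies in a neighborhood of $q$.
\end{proof}

\subsection{Necessity of condition (D)}

We identify a Carnot group with $\R^n$ through exponential coordinates, and
take as $f_1,\dots,f_m$ a left-invariant orthonormal frame of $\g_1$.

\begin{theorem}\label{t:nondiff}
Let $G$ be a Carnot group, and let $e\in\g_1$ be a unit vector such that
$V_e+[V_e,V_e]\ne\g$. Let $\nu\ge3$ be the least integer such that the
brackets of length at most $\nu$ of elements of $V_e$ span $\g$. Then there are
a compact target $K$ and a compact set $P\subset G\setminus K$ of positive
measure such that
\[
\limsup_{x'\to x}\frac{T_K(x')-T_K(x)}{|x'-x|^\alpha}=+\infty
\qquad\text{for all }x\in P\text{ and }\alpha>2/\nu .
\]
In particular, $T_K$ is differentiable at no point of $P$, and $S_K$ has
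positive measure.
\end{theorem}

\begin{proof}
\emph{Step 1: a transversal distance.} Let $N$ be the normal subgroup with Lie
algebra $\mathfrak n=(\g_1\cap e^\perp)\oplus\g_2\oplus\dots\oplus\g_s$. The
map $(g,t)\mapsto g\exp(te)$ is a diffeomorphism from $N\times\R$ onto $G$. Put
$U=V_e\cap\mathfrak n$, and let $U_j$ be the span of the brackets of length at
most $j$ of elements of $U$. Since $V_e=\R e\oplus U$ and $U$ is invariant
under $A=\ad_e$, we have $U_{\nu-1}\ne U_\nu=\mathfrak n$.

Let $\varrho$ be a left-invariant Carnot--Carath\'eodory distance on $N$ with
horizontal space $U$. We claim that, for $g_0,g_1\in N$ and $1\le t\le2$,
\begin{equation}\label{eq:rho}
d(g_0,g_1\exp(te))\ge t+c\min\{\varrho(g_0,g_1)^2,1\}.
\end{equation}
Call the left-hand side $L$. We may assume that $L\le3$. Let $u_0e+v$, with
$v\perp e$, be an optimal control on $[0,1]$ of $L^2$ norm $L$. Write its
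trajectory as $g(\sigma)\exp(\vartheta(\sigma)e)$. Then $\vartheta'=u_0$ and
$g'=g\,e^{\vartheta A}v$. As $\int u_0=t$, we have $\|v\|^2\le L^2-t^2$. The
curve $g$ is horizontal for $U$, and $|\vartheta|\le3$. Hence
$\varrho(g_0,g_1)^2\le C\|v\|^2\le C(L-t)$, which proves \eqref{eq:rho}.

\emph{Step 2: small sets which are dense at a finer scale.} Let $B_r$ be the
open $\varrho$-ball of radius $r$ around the identity, and let $\mu$ be
Lebesgue measure on $N$, which is bi-invariant. Fix
$\zeta\in\mathfrak n\setminus U_{\nu-1}$. By the ball-box theorem
\cite{NSW,J}, for small $r$, $g$ and $\sigma$,
\begin{equation}\label{eq:bb}
\mu(B_{2r})\le C\mu(B_r),\qquad\varrho(1,g)\le C|g|^{1/\nu},\qquad
\varrho(1,\exp\sigma\zeta)\ge c|\sigma|^{1/\nu}.
\end{equation}
For a large integer $j$, set
\[
r=2^{-j},\qquad\delta=j^2r^\nu,\qquad
\Pi_\delta=\{\exp\sigma\zeta:|\sigma|\le\delta\},\qquad W=B_r\Pi_\delta .
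\]
By \eqref{eq:bb}, the sets $B_r\exp(\sigma\zeta)$ are disjoint for values of
$\sigma$ spaced by a large fixed multiple of $r^\nu$. So
$\mu(W)\ge cj^2\mu(B_r)$.

We now use Ruzsa's covering argument \cite[Chapter 2]{TV}. Let $Q$ be the
closed Euclidean unit ball of $N$. Let $X\subset Q$ be maximal among the sets
for which the translates $xW$, $x\in X$, are pairwise disjoint. Then
\[
\#X\le\frac{C}{j^2\mu(B_r)},\qquad
Q\subset XWW^{-1}=XB_r\Pi_{2\delta}B_r .
\]
For $p\in\Pi_{2\delta}$ and $b\in B_r$, the commutator $b^{-1}pbp^{-1}$ has
Euclidean norm at most $C\delta r\le Cr^\nu$. By \eqref{eq:bb}, it belongs to
$B_{Cr}$. Writing $pb=b(b^{-1}pbp^{-1})p$, we obtain
$Q\subset XB_{C_0r}\Pi_{2\delta}$, with $C_0$ independent of $j$.

The open set $\Omega_j=XB_{(C_0+1)r}$ has measure at most $C/j^2$. By the last
inclusion, for each $g\in Q$ there is $g_j\in N$ such that
\begin{equation}\label{eq:gj}
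|g_j-g|\le Cj^22^{-\nu j},\qquad g_jB_{2^{-j}}\subset\Omega_j .
\end{equation}

\emph{Step 3: the target.} For $j_0$ large, the compact set
$K=Q\setminus\bigcup_{j\ge j_0}\Omega_j$ has positive measure in $N$. So
$P=\{g\exp(te):g\in K,\ 1\le t\le2\}$ has positive measure in $G$. Let
$x=g\exp(te)\in P$ and $x_j=g_j\exp(te)$. By \eqref{eq:rho} and \eqref{eq:gj},
\[
T_K(x)=t,\qquad T_K(x_j)\ge t+c\,2^{-2j},\qquad
|x_j-x|\le Cj^22^{-\nu j}.
\]
The theorem follows by letting $j\to\infty$.
\end{proof}

\begin{corollary}\label{c:iff}
In a Carnot group $G$, the function $T_K$ is differentiable a.e.\ in
$G\setminus K$ for every nonempty closed $K$ if and only if the Lie algebra of
$G$ satisfies \eqref{D}. In particular, this property does not depend on the
scalar product on $\g_1$.
\end{corollary}

\section{Applications}\label{s:6}

\subsection{Dimension three}

The following examples show that every value allowed by Theorem~\ref{t:dim}
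occurs.

\begin{example}
Let $f_1=e^{\kappa y}(\partial_x+y^k\partial_z)$ and $f_2=\partial_y$, with
$k\ge2$ and $\kappa\in\R$. Then $Z=\{y=0\}$, and the given coordinates are
adapted at every point of $Z$, with $l=\infty$. Propositions~\ref{p:upper}
and~\ref{p:lower} give the values stated in the introduction. Note that the
distribution does not depend on $\kappa$.
\end{example}

\begin{example}
The fields $\partial_{x_1}$ and $(1-x_1)\partial_{x_2}+x_1^2\partial_{x_3}$,
taken from \cite{LS}, are used in \cite{ACS1,ABC} to show that $S_K$ may be
nonempty. Here $Z=\{x_1=0\}\cup\{x_1=2\}$. On both planes, an affine change of
variables gives \eqref{eq:nf} with $k=2$, $l=\infty$ and $\kappa\neq0$. So the
sharp bound for this system is $\dim_HS_K\le3/2$.
\end{example}

\begin{example}
For the fields $\partial_x$, $\partial_y$, $(y^2+z^2)\partial_z$, the set $Z$ is
the $x$-axis. Let $K=\{0\}$. With the notation of the proof of
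Lemma~\ref{l:lower}, a short trajectory from the origin satisfies $\Delta=\E$
and $\max|z|\le C\E^{3/2}$. Hence
$T_K(x,0,h)\ge T_K(x,0,0)+c|h|^{2/3}$ for small $x>0$ and small $h$. Thus
$\max_K\dim_HS_K=1$.
\end{example}

\subsection{Higher dimension}

Condition \eqref{D} holds in step at most two, because $\g_1\subset V_e$. It
also holds in rank two and step three, because then $\g_1\oplus\g_2\subset V_e$.
These cases include all stratified algebras of dimension at most four. For
analytic fields, the regular points form an open set of full measure. So
Theorem~\ref{t:diff} gives the following extension of the differentiability
result of \cite{ABC}.

\begin{corollary}
Let $f_1,\dots,f_m$ be real-analytic H\"ormander vector fields on $\R^n$.
Assume that the tangent algebra at each regular point satisfies \eqref{D},
which is automatic if $n\le4$. Then $T_K$ is differentiable a.e.\ in
$\R^n\setminus K$ for every nonempty closed $K$.
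\end{corollary}

Condition \eqref{D} is not a bound on the step, and it is not preserved by
products.

\begin{example}
Consider the six-dimensional algebra of step four generated by $X_1,X_2$, with
$Y=[X_1,X_2]$ and the relations
\[
[X_1,[X_1,Y]]=[X_2,[X_2,Y]]\neq0,\qquad[X_1,[X_2,Y]]=0 .
\]
For $e\ne0$, the vector $\ad_e^2Y$ spans $\g_4$. Thus $V_e$ contains $\g_1$,
$\g_2$ and $\g_4$, and \eqref{D} holds. On the other hand, if $G$ has step
$s\ge3$, then $G\times\R$ violates \eqref{D}: take $e$ along the factor $\R$,
for which $\nu=s$. So a.e.\ differentiability holds for every target in the
Engel group, and fails for some target in its product with a line.
\end{example}

\begin{example}
Consider the filiform algebra with basis $X_1,\dots,X_n$ and nonzero brackets
$[X_1,X_j]=X_{j+1}$, $2\le j<n$. For $e=X_2$ we have
$V_e=\Span\{X_1,X_2,X_3\}$, so $\nu=n-2$ when $n\ge5$. By
Theorem~\ref{t:nondiff}, no H\"older exponent larger than $2/(n-2)$ can be
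guaranteed at almost every point for polynomial systems of two vector fields
in $\R^n$, $n\ge5$. We do not know whether the exponent $2/\nu$ in that theorem
is optimal.
\end{example}

\end{document}
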